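# Predictability Minimization and Factorial Codes: A Resolution of Schmidhuber's Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictability minimization (PM) is an adversarial method for learning a representation with statistically independent components. Each of $d$ code units is predicted from the other units, and the encoder maximizes the total squared prediction error. Schmidhuber (1992) conjectured that whenever the data admit a binary factorial code, such a code is a global optimum of this game.

In this work we show that the conjecture is true for $d\le 2$ and false for every $d\ge 3$. We then determine the value of the game, for every finite distribution, up to an additive constant smaller than $0.9$. This value is one quarter of the expected number of binary digits in the probability rank of the input. It follows that for $d$ independent, equally biased sources, the factorial code is $\Theta(d)$ below the optimum. Moreover, every optimal code recovers only $O(\log d)$ of the sources and has total correlation $\Omega(\sqrt d)$. We further construct a single distribution on which the conjecture fails for every weight of the independence penalty. Finally, we show that among symmetric losses, the conjecture holds for binary codes if and only if the Bayes risk is that of the logarithmic loss.

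## 1 Introduction

A factorial code is an invertible representation of the data whose components are statistically independent (Barlow et al., 1989). Predictability minimization (Schmidhuber, 1992) seeks such a code through a two-player game. An encoder maps each input to $d$ units with values in $[0,1]$, and a set of predictors estimates each unit from the rest. The predictors minimize their squared error, while the encoder maximizes it.

A unit is hard to predict when it is binary, informative and independent of the other units. This suggests that the game favors factorial codes, with no need for a decoder or a penalty term. Schmidhuber stated this as a conjecture. To our knowledge, it has remained open.

In this work we settle the conjecture and identify what the game does reward. Up to a universal constant, the encoder's best strategy is to compress the input, whether or not the resulting units are independent.

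In Section 2 we review previous work, and in Section 3 we state the conjecture.

In Section 4 we present our main result. We show that writing the probability rank of the input in binary is within $0.9$ of the optimum. This holds for every distribution and every $d$, and the comparison is with all codes, including real-valued and non-invertible ones.

In Section 5 we turn to data which admit a factorial code. We show that the conjecture holds exactly for $d\le 2$, find the loss of the factorial code up to a logarithmic term, and prove that optimal codes may be far from independent.

In Sections 6 and 7 we examine two remedies. Adding an independence penalty does not restore the conjecture. Changing the loss does, and there is essentially one loss which works.

## 2 Overview of Related Work

Schmidhuber (1992) introduced PM together with the conjecture, and referred to the longer report (Schmidhuber, 1991) for special cases. The main argument in its favor is an identity, credited to Dayan, Zemel and Pouget, which splits the objective into a variance term and a dependence term (see (1) below, and Schmidhuber, 2020, Section 6). A factorial code makes the dependence term vanish. However, the identity does not exclude a code with a larger variance term.

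PM was applied to images by Schmidhuber et al. (1996), and more recently to self-supervised learning by Zollikofer et al. (2024). De Plaen et al. (2025) note that PM enforces only mean independence, and prove that a modified game with standardized, learned targets has independent optima. The failure we describe has a different cause. Our counterexamples are binary, and for binary units mean independence and independence coincide.

In a second line of work, Painsky et al. (2017) and Painsky (2018, Chapter 4) study the *order permutation*, which labels the patterns by their probability ranks. They show that its total correlation is a small constant on average over the simplex. We use this code for our lower bound. Its score turns out to be governed by the optimal length of a one-to-one code, a quantity studied by Alon and Orlitsky (1994) and Szpankowski and Verdú (2011).

For a uniform distribution and an invertible binary code, the PM objective counts the edges spanned by a subset of the cube. In this case the order permutation is exactly optimal, by the edge-isoperimetric theorem (Harper, 1964; Hart, 1976). Theorem 1 may be viewed as an approximate extension of that theorem to arbitrary weights and real-valued codes.

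## 3 Preliminaries

### 3.1 Notation

We write $\log$ for the base $2$ logarithm and $\ln$ for the natural one. Entropies are in bits, $h_b$ is the binary entropy and $h$ is differential entropy. For a random variable $W$ with finitely many values, $P_W$ is its probability function and $\iota_W=-\log P_W(W)$. We denote
$$M(W)=\mathbb E\,|\iota_W-H(W)|,\qquad \delta(q)=h_b(q)-4q(1-q).$$
For a vector $Y$, we write $Y_{-j}$ for all its components except $Y_j$. Its total correlation is $C(Y)=\sum_j H(Y_j)-H(Y)$.

### 3.2 Problem Formulation

Let $X$ take at most $2^d$ values, called patterns. A *code* is a vector $Y=g(X)\in[0,1]^d$, where $g$ is any function. The best predictor of $Y_j$ is $\mathbb E[Y_j\mid Y_{-j}]$. The encoder's score and the dependence penalty are
$$V(Y)=\sum_{j=1}^d\mathbb E\operatorname{Var}(Y_j\mid Y_{-j}),\qquad D(Y)=\sum_{j=1}^d\operatorname{Var}\big(\mathbb E[Y_j\mid Y_{-j}]\big).$$
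Up to normalization, these are Schmidhuber's $V_C$ and $H$. They satisfy
$$V(Y)=\sum_j\operatorname{Var}(Y_j)-D(Y).\tag{1}$$
A code is *factorial* if it is invertible, its units are independent, and each unit is either $\{0,1\}$-valued or constant. Schmidhuber calls this a quasi-binary factorial code.

**Conjecture (Schmidhuber, 1992).** *If $X$ has a factorial code, then among all real-valued or binary codes, $T_\gamma=V-\gamma D$ is maximized by a factorial code, even when the weight $\gamma\ge0$ is zero.*

We denote $V^*=\max_g V(g(X))$. The maximum exists since $V$ is an infimum over continuous predictors, and is therefore upper semicontinuous on the compact set of codes.

Let $\pi_j\in(0,\frac12]$ be the probability of the rarer value of the $j^{th}$ non-constant unit of a factorial code. These parameters are determined by $P_X$ (Painsky, 2018, Section 3.3). Indeed, dividing the probabilities by the largest one gives the subset products of the odds $r_1\ge r_2\ge\cdots$, where $r_j=\pi_j/(1-\pi_j)$. Once the subset products of $r_1,\dots,r_k$ are removed from this list, its largest entry is $r_{k+1}$. Hence, for every $\gamma$, all factorial codes have the same score
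$$V_{fac}=\sum_j\pi_j(1-\pi_j)=\frac{H(X)-\Delta}{4},\qquad\text{where }\ \Delta=\sum_j\delta(\pi_j).\tag{2}$$

For a binary code, $V$ is a sum over the edges of the cube $\{0,1\}^d$,
$$V(Y)=\sum_{\{y,y'\}\text{ an edge}}w\big(P_Y(y),P_Y(y')\big),\qquad w(a,b)=\frac{ab}{a+b},\quad w(0,0)=0.\tag{3}$$

We require two elementary lemmas.

**Lemma 1.** *Let $0<q\le\frac12$ and $s=\ln\frac{1-q}{q}$. Then*

1. $\delta(q)\ln 2\ \ge\ \frac{qs}{3}\,(1-e^{-s/4})\ \ge\ 0$,
2. $4q(1-q)\le\frac34h_b(q)-\frac14\log\big(q^2+(1-q)^2\big)$.

The proof appears in Appendix A.

**Lemma 2.** *Let $W\in[0,1]$ take finitely many values, and let $a$ be its largest probability. Then $\operatorname{Var}W\le\max_A P(W\in A)P(W\notin A)$. In particular, $\operatorname{Var}W\le\frac14$, and $\operatorname{Var}W\le a(1-a)$ if $a\ge\frac12$. Moreover, $4\operatorname{Var}W\le H(W)$.*

**Proof.** For fixed probabilities, the variance is a convex function of the vector of values. It is therefore maximal when every value is $0$ or $1$. For the last claim, $H(W)\ge1$ if $a\le\frac12$, and otherwise $H(W)\ge h_b(a)\ge4a(1-a)$. ∎

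Lemma 2 and the chain rule give, for every code,
$$4V(Y)\le\sum_jH(Y_j\mid Y_{-j})\le H(Y)\le H(X).\tag{4}$$

## 4 The Value of the Game

Sort the probabilities of $X$ as $p_0\ge p_1\ge\dots\ge p_{2^d-1}$, padding with zeros if needed. Let $R$ be the index of $X$ in this list. The order permutation $Y^{ord}$ consists of the $d$ binary digits of $R$. Define
$$\Lambda(X)=\sum_{j\ge0}P(R\ge2^j)=\mathbb E\lceil\log(R+1)\rceil,$$
the expected number of significant digits of $R$.

**Theorem 1.** *For every $d$ and every $X$ with at most $2^d$ patterns,*
$$\Lambda(X)\ \le\ 4V(Y^{ord})\ \le\ 4V^*\ \le\ \Lambda(X)+\log12 .$$
*In particular, $V^*-V(Y^{ord})<0.9$.*

We prove the two bounds in turn.

### 4.1 The Lower Bound

Consider the digit of weight $2^j$. Split the ranks into consecutive blocks of size $2^j$, with probabilities $m_0\ge m_1\ge\cdots$. An edge in this direction joins a rank $r$ in an even block to the rank $r+2^j$ in the next block. Since $w(a,b)\ge b/2$ for $a\ge b$, these edges contribute to $4V(Y^{ord})$ at least
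$$2(m_1+m_3+\cdots)\ \ge\ m_1+m_2+m_3+\cdots\ =\ P(R\ge2^j).\tag{5}$$
Summing over $j$ gives $4V(Y^{ord})\ge\Lambda(X)$.

### 4.2 The Upper Bound

Inequality (4) is too weak, as $H(X)-\Lambda(X)$ is unbounded. To improve it, we condition all entropies on a noisy version of the log-probability of the codeword. Our first lemma shows that each unit retains enough entropy to cover its variance. Let $N$ be a Laplace variable with density $\frac16e^{-|z|/3}$.

**Lemma 3.** *Let $W\in[0,1]$ take finitely many values and be independent of $N$. Let $Z=-\ln P_W(W)+N$. Then $4\operatorname{Var}W\le H(W\mid Z)$.*

**Proof.** For $s\ge0$, the Kullback-Leibler divergence between the laws of $N+s$ and $N$, in nats, is
$$\kappa(s)=\frac s3-1+e^{-s/3}=\int_0^{s/3}(1-e^{-u})\,du .$$
Therefore $\kappa$ is $1$-Lipschitz and $\kappa(0)=0$. By Jensen's inequality,
$$\kappa(s)\le\tfrac s3(1-e^{-s/6})\le\tfrac s3(1-e^{-s/4}).\tag{6}$$
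Let $a$ be the largest probability of $W$, and let $U=\ln(a/P_W(W))\ge0$. Mutual information is at most the average divergence of the conditional laws from any fixed law. Taking this law to be that of $N-\ln a$, we get
$$I(W;Z)\ln2\le\mathbb E\,\kappa(U).$$

If $a\le\frac12$, then $I(W;Z)\le\mathbb EU/\ln2=H(W)+\log a\le H(W)-1$. Hence $H(W\mid Z)\ge1\ge4\operatorname{Var}W$. The case $a=1$ is trivial.

Assume now that $\frac12<a<1$, and set $q=1-a$ and $s=\ln(a/q)$. At the most likely value of $W$ we have $U=0$. At every other value, $U=s+\ln(q/P_W(W))$, and the second term is non-negative. This term contributes $(H(W)-h_b(q))\ln 2$ to $\mathbb EU$. Therefore,
$$I(W;Z)\underset{(a)}{\le}\frac{q\,\kappa(s)}{\ln2}+H(W)-h_b(q)\underset{(b)}{\le}H(W)-4q(1-q)\underset{(c)}{\le}H(W)-4\operatorname{Var}W,$$
where $(a)$ is the Lipschitz property, $(b)$ follows from (6) and Lemma 1, and $(c)$ follows from Lemma 2. ∎

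Our second lemma treats exponential noise, under which the posterior is exactly uniform. This is the auxiliary variable of slice sampling (Neal, 2003).

**Lemma 4.** *Let $W$ take finitely many values, and let $\xi$ be an independent exponential variable with mean $1$. Let $Z_0=-\ln P_W(W)+\xi$. Then $H(W\mid Z_0)\le\Lambda(W)+1$.*

**Proof.** The joint density of $(W,Z_0)$ at $(x,z)$ is $e^{-z}\,\mathbf 1\{P_W(x)\ge e^{-z}\}$. Given $Z_0=z$, the rank of $W$ is therefore uniform on $\{0,\dots,n-1\}$ for some $n=n(z)$, and its entropy is $\log n$. Write $k=\lceil\log n\rceil=\log n+\theta$, with $0\le\theta<1$. The conditional mean of the number of significant digits is
$$\sum_{j=0}^{k-1}\frac{n-2^j}{n}\ \ge\ k-\frac{2^k}{n}\ =\ \log n+\theta-2^\theta\ \ge\ \log n-1 .$$
Averaging over $z$ completes the proof. ∎

**Proof of the upper bound in Theorem 1.** The characteristic function of $N$ factors as
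$$\frac1{1+9t^2}=\frac1{1-it}\cdot\left(\frac13+\frac23\cdot\frac1{1-3it}\right)\cdot\frac1{1+3it}.$$
Each factor is a characteristic function, and the first is that of $\xi$. We may thus write $N=\xi+N'$, with $\xi$, $N'$ and $X$ independent.

Let $Y$ be any code, and set $Z_0=-\ln P_Y(Y)+\xi$ and $Z=Z_0+N'$. Adding independent noise does not decrease differential entropy. Since $h(N)=\log(6e)$ and $h(\xi)=\log e$,
$$I(Y;Z)=h(Z)-h(N)\ \ge\ h(Z_0)-h(\xi)-\log6=I(Y;Z_0)-\log6 .\tag{7}$$
Given $Y_{-j}=u$, the variable $Z$ equals $-\ln P(Y_j\mid u)+N$ plus a constant. Therefore,
$$4V(Y)\underset{(a)}{\le}\sum_jH(Y_j\mid Y_{-j},Z)\underset{(b)}{\le}H(Y\mid Z)\underset{(c)}{\le}H(Y\mid Z_0)+\log6\underset{(d)}{\le}\Lambda(Y)+\log12,$$
where $(a)$ is Lemma 3 applied to each conditional law, $(b)$ is the chain rule, $(c)$ is (7) and $(d)$ is Lemma 4.

Finally, $Y$ is a function of $X$, so its $2^j$ most likely values have at least as much probability as the $2^j$ most likely patterns. Hence $\Lambda(Y)\le\Lambda(X)$. ∎

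### 4.3 Relation to the Entropy

We now relate the score to $H(X)$. Both of the following bounds involve $M(X)$, which measures how far $X$ is from being uniform on its support.

**Proposition 1.** $\Lambda(X)\ge H(X)-2-\log(1+M(X))$.

**Proof.** Apply Lemma 4 to $W=X$. For any constant $c$, the maximum entropy property of the Laplace law gives $h(Z_0)\le\log(2e\,\mathbb E|Z_0-c|)$. With $c=H(X)\ln2$ we have $\mathbb E|Z_0-c|\le1+M(X)$. Hence
$$I(X;Z_0)=h(Z_0)-\log e\le1+\log(1+M(X)),$$
and $\Lambda(X)\ge H(X)-I(X;Z_0)-1$. ∎

**Proposition 2.** *Let $Y$ be any code and $G=H(X)-4V(Y)$. Then*
$$M(X)\le8G+10\,C(Y)+6 .$$

**Proof.** Let $H_2(W)=-\log\sum_xP_W(x)^2$. We first claim that
$$4\operatorname{Var}(Y_j)\le\tfrac34H(Y_j)+\tfrac14H_2(Y_j).$$
If the largest probability of $Y_j$ is at most $\frac12$, then both entropies are at least $1$. Otherwise, merging all the other values does not increase either entropy, and the claim follows from Lemmas 1 and 2.

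Let $P=P_Y$, let $Q$ be the product of its marginals, and write $C=C(Y)$. Summing the claim over $j$ and using (1), we get $16V(Y)\le3(H(X)+C)+H_2(Q)$. Equivalently,
$$H(X)\le H_2(Q)+4G+3C.\tag{8}$$
The function $Q'=2^{H_2(Q)}Q^2$ is a probability function, and
$$H_2(Q)-\iota_Y=2\log\frac{P(Y)}{Q(Y)}+\log\frac{Q'(Y)}{P(Y)} .$$
For any probability function $F$, Jensen's inequality gives
$$\mathbb E\Big(\log\frac{F(Y)}{P(Y)}\Big)_+\le\mathbb E\log\Big(1+\frac{F(Y)}{P(Y)}\Big)\le1 .$$
Since $\mathbb E\log(P(Y)/Q(Y))=C$, taking $F=Q$ shows that $\mathbb E(\log(P(Y)/Q(Y)))_+\le C+1$. Taking also $F=Q'$, we obtain $\mathbb E(H_2(Q)-\iota_Y)_+\le2C+3$.

Now $\iota_Y\le\iota_X$, and $G\ge0$ by (4). Together with (8), this gives
$$\tfrac12M(X)=\mathbb E\big(H(X)-\iota_X\big)_+\le\mathbb E\big(H(X)-\iota_Y\big)_+\le4G+5C+3 .\qquad∎$$

Thus, when $M(X)$ is large, a code cannot be both nearly independent and close to the optimal score.

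## 5 Factorial Codes Versus Optimal Codes

### 5.1 A Small Number of Units

**Theorem 2.** *For $d\le2$, the conjecture holds for every $\gamma\ge0$. For every $d\ge3$ it fails at $\gamma=0$, even among invertible binary codes.*

**Proof.** The case $d\le2$ is proved in Appendix B. For $d=3$, let $X$ consist of independent bits with parameters $\frac1{20},\frac1{10},\frac1{10}$. The table gives the probabilities of the codewords, in units of $1/2000$.

| codeword | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| factorial code | 1539 | 171 | 171 | **19** | **81** | 9 | 9 | 1 |
| order permutation | 1539 | 171 | 171 | **81** | **19** | 9 | 9 | 1 |

Only the six edges which meet $011$ or $100$ differ in (3). For the factorial code they contribute
$$2w(19,171)+w(19,1)+w(81,1539)+2w(81,9)=128.3,$$
while for the order permutation they contribute
$$2w(81,171)+w(81,1)+w(19,1539)+2w(19,9)>141.8 .$$
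Hence $V(Y^{ord})>0.234$, whereas $V_{fac}=0.2275$. For $d>3$, append $d-3$ independent fair bits to $X$ and to both codes. This adds $(d-3)/4$ to both scores. ∎

### 5.2 A Large Number of Units

The next result shows that the conjecture fails as soon as the total bias $\Delta$, defined in (2), exceeds a universal constant.

**Theorem 3.** *For every $X$ which has a factorial code,*
$$\Delta-\log(32\Delta+28)\ \le\ 4\big(V(Y^{ord})-V_{fac}\big)\ \le\ 4\big(V^*-V_{fac}\big)\ \le\ \Delta .$$
*In particular, no factorial code maximizes $V$ when $\Delta\ge9$.*

**Proof.** The upper bound follows from (2) and (4). A factorial code has $G=\Delta$ and $C=0$, so Proposition 2 gives $M(X)\le8\Delta+6$. By Theorem 1 and Proposition 1,
$$4V(Y^{ord})\ge H(X)-2-\log(8\Delta+7)=4V_{fac}+\Delta-\log(32\Delta+28).$$
The quantity $\Delta-\log(32\Delta+28)$ is positive at $\Delta=9$ and increasing from there. ∎

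### 5.3 The Structure of Optimal Codes

One might hope that the optimal codes are at least close to factorial. We now show that they need not be. We say that a code *recovers* a binary source if one of its units is a non-constant function of that source alone.

**Theorem 4.** *Fix $\pi\in(0,\frac12)$, and let $X$ be an invertible function of $d$ independent Bernoulli$(\pi)$ sources. Let $Y$ be any code with $V(Y)\ge V(Y^{ord})$, for example any maximizer of $V$. Then, as $d\to\infty$,*

1. *$Y$ recovers at most $O(\log d)$ of the sources,*
2. *$C(Y)=\Omega(\sqrt d)$.*

*Moreover, $C(Y^{ord})=O(\sqrt d)$. All constants depend only on $\pi$.*

**Proof.** Here $\iota_X$ is a sum of $d$ bounded, non-degenerate i.i.d. terms. Its standard deviation is $\sigma=\Theta(\sqrt d)$, and $M(X)=\Theta(\sqrt d)$ by the central limit theorem. Theorem 1 and Proposition 1 give
$$G=H(X)-4V(Y)=O(\log d).\tag{9}$$
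The second claim now follows from Proposition 2.

For the first claim, let $J$ be a set of $k$ units which recover distinct sources. By the chain rule and Lemma 2,
$$H(X)\ge H(Y_J)+\sum_{j\notin J}H(Y_j\mid Y_{-j})\ge k\,h_b(\pi)+4V(Y)-4k\pi(1-\pi).$$
Hence $k\le G/\delta(\pi)$, where $\delta(\pi)>0$ by Lemma 1.

It remains to bound $C(Y^{ord})$. The digit of weight $2^j$ equals $1$ with probability at most $\frac12$, as each odd block is no heavier than the block before it. This probability is also at most $P(R\ge2^j)\le P(\iota_X>j)$, since $p_R\le1/(R+1)$. For $j=\lceil H(X)\rceil+i$ with $i\ge1$, Chebyshev's inequality bounds it by $\sigma^2/i^2$. We bound the entropy of each lower digit by $1$, and obtain
$$C(Y^{ord})\le2+\sum_{i\ge1}h_b\Big(\min\Big\{\frac12,\frac{\sigma^2}{i^2}\Big\}\Big)\le2+\sigma\int_0^\infty h_b\big(\min\{\tfrac12,u^{-2}\}\big)\,du .$$
The integral is finite. ∎

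## 6 Adding an Independence Penalty

The conjecture allows a penalty $\gamma D$, which vanishes on factorial codes. We show that no fixed weight restores the conjecture, and that tuning the weight to the distribution does not restore it either.

**Theorem 5.**

1. *In the setting of Theorem 4, for every $\gamma\ge0$,*
$$T_\gamma(Y^{ord})-V_{fac}\ \ge\ \tfrac14\delta(\pi)\,d-O\big((1+\gamma)\sqrt d\big).$$
2. *There is an $X$ with a factorial code, and a binary code $Y$ of $X$ with exactly independent units, such that $T_\gamma(Y)>V_{fac}+1$ for all $\gamma\ge0$.*

**Proof.** For the first part, let $G=H(X)-4V(Y^{ord})$. By (1), Lemma 2 and the invertibility of $Y^{ord}$,
$$4D(Y^{ord})\le\sum_jH(Y^{ord}_j)-4V(Y^{ord})=C(Y^{ord})+G .$$
This is $O(\sqrt d)$ by Theorem 4 and (9). Since $4(V(Y^{ord})-V_{fac})=d\,\delta(\pi)-G$, the claim follows.

For the second part, we generate one product distribution exactly from another one with a smaller total variance. Let $Q$ be the law of $1000$ independent Bernoulli$(\frac15)$ bits. The standard bound on the size of a type class gives
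$$\binom{1000}{100}\ge\frac{2^{1000\,h_b(0.1)}}{1001}>2^{459}.$$
Choose a set $A$ of $2^{459}$ words of Hamming weight $100$. Then $Q$ is constant on $A$, and
$$Q(A)=2^{459}\,(1/5)^{100}(4/5)^{900}=2^{2259}/5^{1000}>2^{-63}.$$
List the words outside $A$ as $y_1,\dots,y_K$. Define
$$t_i=1-\sum_{l\le i}Q(y_l),\qquad\varepsilon_i=1-\frac{t_i}{t_{i-1}},$$
so that $t_0=1$ and $t_K=Q(A)$.

Let $X$ consist of $459$ fair bits and of bits $B_i\sim\text{Bernoulli}(\varepsilon_i)$ for $i=1,\dots,K$, all independent. Then $X$ is its own factorial code, with $d=459+K$. Since $\varepsilon_i\le\ln(t_{i-1}/t_i)$,
$$V_{fac}\le\frac{459}4+\sum_i\varepsilon_i\le\frac{459}4-\ln Q(A)<114.75+63\ln2<158.5 .$$

We define $Y$ as follows. If some $B_i$ equals $1$, output $y_i$ for the first such $i$. Otherwise, output the word of $A$ indexed by the fair bits. Set the remaining $d-1000$ units to zero.

The word $y_i$ has probability $t_{i-1}\varepsilon_i=Q(y_i)$, and each word of $A$ has probability $Q(A)/|A|$. The first $1000$ units therefore have exactly the law $Q$. Hence $D(Y)=0$ and $T_\gamma(Y)=1000\cdot\frac15\cdot\frac45=160$. ∎

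The code in the first part is invertible, so a reconstruction term does not remove that counterexample. The second part uses a very large number of sources, which we made no attempt to reduce.

## 7 Changing the Prediction Loss

We now restrict attention to binary codes and let the predictors use a general loss. Let $\phi(q)$ be its Bayes risk, that is, the infimum of the expected loss in predicting a Bernoulli$(q)$ bit. This function is concave. We assume that $\phi(q)=\phi(1-q)$ and $\phi(0)=0$, and scale the loss so that $\phi(\frac12)=1$. The encoder's score is
$$V_\phi(Y)=\sum_j\mathbb E\,\phi\big(P(Y_j=1\mid Y_{-j})\big).$$
The squared loss gives $\phi(q)=4q(1-q)$, and the logarithmic loss gives $\phi=h_b$.

The sufficiency part of the next theorem is the classical inequality of Han (1978). Our contribution is the necessity.

**Theorem 6.** *Factorial codes maximize $V_\phi$ among binary codes, for every $d$ and every $X$ which has one, if and only if $\phi=h_b$. In that case they are the only maximizers.*

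**Proof.** Let $\phi=h_b$. For each $k$, the chain rule starting from $Y_k$ gives
$$H(X)\ge H(Y)\ge V_\phi(Y)+I(Y_k;Y_{-k}).$$
A factorial code attains $V_\phi=H(X)$. Conversely, any code which attains this value is invertible, and each of its units is independent of the rest. It is therefore factorial.

Now assume that $\phi(q)\ne h_b(q)$ for some $q\in(0,\frac12)$.

*Case 1: $\phi(q)<h_b(q)$.* Let $X$ consist of $d$ independent Bernoulli$(q)$ bits, so that a factorial code scores $d\phi(q)$. By concavity, $\phi(x)\ge2\min\{x,1-x\}$. An edge with probabilities $a\ge b$ thus contributes at least $2b$ to $V_\phi$. By (5) and Proposition 1,
$$V_\phi(Y^{ord})\ge\Lambda(X)\ge d\,h_b(q)-O(\log d),$$
which exceeds $d\phi(q)$ for large $d$.

*Case 2: $\phi(q)>h_b(q)$.* Choose $h_b(q)<\rho'<\rho<\phi(q)\le1$. Let $X$ consist of $m=\lfloor\rho d\rfloor$ fair bits, so that a factorial code scores $m$. Let $Q$ be the law of $d$ independent Bernoulli$(q)$ bits. We simulate $Q$ in the standard way (Han and Verdú, 1993). Assign $\lfloor2^mQ(y)\rfloor$ patterns to each word $y$, and assign the remaining patterns arbitrarily. The resulting law $P$ satisfies
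$$\|P-Q\|_1\le2\sum_y\min\{Q(y),2^{-m}\}\le2\cdot2^{\rho'd-m}+2\,Q\{y:Q(y)<2^{-\rho'd}\}\longrightarrow0,$$
by the law of large numbers.

Fix a unit $j$, and write a word as $(y_j,u)$. Since $(1-q)Q(1,u)=qQ(0,u)$,
$$\mathbb E\,\big|P(Y_j=1\mid Y_{-j})-q\big|=\sum_u\big|(1-q)P(1,u)-qP(0,u)\big|\le\|P-Q\|_1 .$$
Concavity gives $\phi(x)\ge\phi(q)\,(1-|x-q|/q)$ on $[0,1]$. Therefore $V_\phi(Y)\ge(1-o(1))\,d\phi(q)$, which exceeds $m$ for large $d$. ∎

## 8 Discussion

In this work we showed that Schmidhuber's conjecture holds for at most two units and fails from three units on. The cause is that the squared loss pays more per bit of entropy for a fair unit than for a biased one. The encoder therefore gains by compressing biased sources into fewer, nearly fair units. Theorem 1 shows that this accounts for the value of the game up to a constant, and Theorem 4 shows that the encoder gives up independence in order to collect the gain.

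The logarithmic loss pays the same amount for every bit of entropy. By Theorem 6, this property is both necessary and sufficient for the conjecture to hold over binary codes.

Like the conjecture itself, our results concern global optima over unrestricted encoders and predictors. They do not rule out that a restricted network, trained by gradient methods, finds a factorial code. When $\Delta\ge9$, however, such an outcome is not a global maximum of $V$, and it has to be explained by the architecture or the training procedure.

## Appendix A: Proof of Lemma 1

Both claims are equalities at $q=\frac12$, so assume $q<\frac12$. Let $t=1-2q$, $x=t^2$ and $c_k=\frac1{2k(2k-1)}$. We have $4q(1-q)=1-x$ and $\sum_{k\ge1}c_k=\ln2$, and the Taylor series of the binary entropy is $h_b(q)\ln2=\ln2-\sum_{k\ge1}c_kx^k$. Hence
$$\delta(q)\ln2=\sum_{k\ge2}c_k(x-x^k)=x(1-x)\sum_{j\ge0}x^j\sum_{k\ge j+2}c_k.\tag{10}$$

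For the first claim, telescoping gives
$$\sum_{k\ge j+2}c_k\ge\sum_{k\ge j+2}\frac1{(2k-1)(2k+1)}=\frac1{2(2j+3)}\ge\frac1{6(2j+1)} .$$
In addition, $\sum_{j\ge0}x^j/(2j+1)=s/(2t)$. Therefore
$$\delta(q)\ln2\ge\frac{t(1-t^2)s}{12}=\frac{qs}6\,t(1+t).$$
Let $z=e^{-s/4}\in(0,1)$. Then $t=\frac{1-z^4}{1+z^4}\ge1-z^2$, so
$$t(1+t)\ge(1-z)(1+z)(2-z^2)\ge2(1-z).$$
This proves the first claim.

Since $q^2+(1-q)^2=(1+x)/2$, the second claim is equivalent to $\ln(1+x)-x\ln2\le3\delta(q)\ln2$. The left side vanishes at $x=0$ and $x=1$, and its second derivative is at least $-1$. It is therefore at most $x(1-x)/2$. By the term $j=0$ of (10), the right side is at least $3(\ln2-\frac12)\,x(1-x)$, and $3(\ln2-\frac12)>\frac12$. ∎

## Appendix B: The Case of Two Units

Since $T_\gamma\le V$, with equality for factorial codes, it suffices to show that $V(Y)\le V_{fac}$. The case $d=1$ follows from Lemma 2.

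For $d=2$, rescale the four pattern probabilities to masses $1,r,s,rs$, with $1\ge r\ge s\ge0$. On this scale the factorial score is
$$F=w(1,r)+w(1,s)+w(r,rs)+w(s,rs)\ \ge\ w(1,r)+w(1,s)+rs.\tag{11}$$
The function $w$ is non-decreasing and concave in each argument, and hence subadditive in each. It is also supermodular, as $\partial_a\partial_bw=2ab/(a+b)^3\ge0$.

View the codewords of $Y$ as points in the unit square. Call a horizontal or vertical line *active* if it contains at least two distinct codewords. The score is a sum over the active lines. By Lemma 2, each line contributes at most $w(a,b)$, where $a$ and $b$ are the masses in some split of its codewords into two groups.

*Case 1: there are four distinct codewords, and no active line contains three.* The active lines form a graph of maximum degree two with no triangle, which is a subgraph of a $4$-cycle. The score is thus at most the sum of $w$ over all six pairs of masses, minus its sum over some perfect matching. By supermodularity, the matching with the smallest sum pairs the largest mass with the smallest. This is $\{1,rs\},\{r,s\}$, and removing it leaves exactly $F$.

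*Case 2: all other codes.* If an active line contains at least three codewords, then there is at most one other active line, which joins one of them to a fourth codeword. Otherwise there are at most three codewords, and the active lines form part of a path. In both situations, the patterns can be divided into three groups, possibly empty, such that the score is at most
$$f=w(a,b)+w(a,c),$$
where $a,b,c$ are the masses of the groups. By monotonicity, this expression is largest when $a$ is the heaviest group, and we define $f$ in this way.

The partial derivative of $f$ in $a$ is $(\frac b{a+b})^2+(\frac c{a+c})^2\le\frac12$, and its other partial derivatives are at most $1$. So $f$ is $1$-Lipschitz in the mass of each group, and deleting the pattern of mass $rs$ lowers it by at most $rs$.

After this deletion, if the masses $1,r,s$ lie in different groups, then $f=w(1,r)+w(1,s)$. Otherwise, by subadditivity, $f$ is at most the sum of $w$ over two of the three pairs among $1,r,s$, which is again at most $w(1,r)+w(1,s)$. By (11), the score is at most $F$. ∎
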